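# Worst-case convergence rates of Gibbs samplers for the Normal-Gamma Bayesian shrinkage model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Normal-Gamma regression model with shape parameter $a$ can be fitted by a three-block or a two-block Gibbs sampler. Zhang and Khare showed that the two-block operator is trace class exactly when $a>1/2$, and that the three-block operator is never Hilbert–Schmidt. These properties do not say how fast either chain is. We bound the relaxation times (inverse spectral gaps), for fixed hyperparameters and a positive rate in the prior on the error variance. Let $n$ be the sample size, $p$ the number of predictors, and $\kappa$ a bound on the suitably scaled squared column norms of the design. For every $a>0$, the two-block relaxation time has a bound in terms of $n$ and $\kappa$ that involves neither $p$ nor the response. The three-block relaxation time is at least of order $p/n^2$ on every data set. For $a<1$, where the prior is not log-concave, we determine the worst case for the two-block sampler. For large $n$ and $\kappa$, its logarithm has order $n$ if $1/2<a<1$, order $n\log\min(n,\log\kappa)$ if $a=1/2$, and order $n\log\kappa$ if $a<1/2$. The same orders hold for the Haar PX-DA sandwich chain. For $a>1$ the two-block relaxation time is $O(n)$. In particular, a bound $C^n$ valid for all data sets exists if and only if the two-block operator is trace class.

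## 1. Introduction

Regression problems with many more predictors than observations are often analyzed with continuous shrinkage priors, and the resulting posteriors are usually explored by Gibbs sampling. A basic question is whether such samplers slow down as predictors are added. We study it for the Normal-Gamma model of Griffin and Brown [11]:

$$
\begin{aligned}
Y\mid\beta,\sigma^2&\sim \mathcal N_n(X\beta,\sigma^2I_n),&\qquad \beta\mid\sigma^2,\tau&\sim\mathcal N_p(0,\sigma^2D_\tau),\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi),& \tau_j&\overset{\text{iid}}\sim\text{Gamma}(a,b).
\end{aligned}
$$

Here $X$ is an $n\times p$ matrix with columns $X_j$, and $D_\tau=\operatorname{diag}(\tau_1,\dots,\tau_p)$. Throughout, $a,b,\xi>0$ and $\alpha\ge0$ are fixed. The choice $a=1$ is the Bayesian lasso [16]. The prior density of $\beta_j/\sigma$ is log-concave only for $a\ge1$, and it is unbounded for $a\le1/2$.

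We consider three Markov chains for $(\beta,\sigma^2)$. All conditional distributions below are also given $Y$.

- The **three-block chain** $\tilde\Phi$ draws $\tau\mid\beta,\sigma^2$, then $\beta\mid\sigma^2,\tau$, then $\sigma^2\mid\beta,\tau$.
- The **two-block chain** $\Phi$ draws $\tau\mid\beta,\sigma^2$, then $(\beta,\sigma^2)\mid\tau$.
- The **Haar PX-DA sandwich chain** $\Phi^*$ [12, 20] multiplies $\tau$ by a random scalar between the two draws of $\Phi$.

Pal and Khare [15] established geometric ergodicity of $\tilde\Phi$. Extending work on the lasso [19], Zhang and Khare [20] showed that $\Phi$ is trace class if and only if $a>1/2$, and that $\tilde\Phi$ is never Hilbert–Schmidt. Qualitative results for related models appear in [2, 14].

The quantitative results we know of concern $a=1$. Rajaratnam and Sparks [18] showed that the drift and minorization bound for the lasso deteriorates exponentially with dimension. They also showed that the three-block draws of $\sigma^2$ are strongly correlated when $p\gg n$. Lee and Zhang [13] used log-concavity to prove that, for polynomially bounded data, the two-block lasso sampler mixes from a warm start in $O(p^2(p\log p+n\log n)^2)$ steps. For probit regression with a normal prior, Qin and Hobert [17] obtained rates that stay bounded as $p\to\infty$. We know of no published bound of that kind for the Normal-Gamma model.

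Our goal is to find such bounds and to determine how good they can be. The *relaxation time* of a chain is $1/(1-r)$, where $r$ is the spectral radius of its Markov operator on square-integrable functions with posterior mean zero. Write $T$, $\tilde T$ and $T^*$ for the relaxation times of $\Phi$, $\tilde\Phi$ and $\Phi^*$. Let $\kappa\ge3$ satisfy $\max_j\|X_j\|^2\le b\kappa$. The following table summarizes Theorems 1 and 3. The constants depend only on $a$ and $\alpha$.

| Shape | Upper bound on $T$ and $T^*$, for all $p,X,Y$ | Lower bound on $T$ and $T^*$, for some data with $p\le n$ (large $n,\kappa$) |
|---|---|---|
| $a>1$ | $Cn$ | not studied |
| $a=1$ | $C^n$ | not studied |
| $1/2<a<1$ | $C^n$ | $e^{cn}$ |
| $a=1/2$ | $\min\{(C\log\kappa)^n,(Cn)^{12n}\}$ | $\min(n,\log\kappa)^{cn}$ |
| $a<1/2$ | $(C\kappa^{1/2-a})^n$ | $\kappa^{cn}$ |

In contrast, $\tilde T\ge cp/n^2$ on every data set (Theorem 2).

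These results have three consequences.

1. **Blocking gives an unbounded gain in speed.** For fixed $n$, we have $\tilde T/T\to\infty$ along every sequence of data sets with $p\to\infty$, provided the column norms stay bounded when $a<1/2$.
2. **The trace class threshold has a quantitative meaning.** The supremum of $T$ over all data sets with $n$ observations grows at most exponentially in $n$ exactly when $a>1/2$. It is $e^{\Theta(n\log n)}$ at $a=1/2$, and it is infinite for large $n$ when $a<1/2$.
3. **Trace class does not imply polynomial convergence.** For every $a\in(1/2,1)$ there are simple data sets on which $\Phi$ is exponentially slow, and the sandwich step does not repair this.

The difficulty in the upper bounds is that the posterior can be multimodal, while a minorization of all coordinates loses a factor exponential in $p$. We instead minorize the posterior of $\tau$ by a product measure times a bounded *increasing* function. Such a measure satisfies a Poincaré inequality whose constant does not depend on the dimension. This extends results for monotone subsets of the hypercube due to Ding and Mossel [9] and to Fei and Ferreira Pinto [10]. Chang, Sun and Yu [6] gave an inductive proof in that setting. The loss in our minorization is governed by weights with sum $O(n)$, so a drift function built from the same weights does not depend on $p$ either. The combination of a drift condition with a local Poincaré inequality follows [3].

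Section 2 collects the densities we need. Section 3 proves the upper bounds for $\Phi$. Sections 4 and 5 treat $\tilde\Phi$ and $\Phi^*$. Section 6 constructs the slow examples. Three auxiliary propositions are proved in the Appendix.

## 2. Form of the relevant densities

Replacing $(X,\beta,\tau)$ by $(X/\sqrt b,\sqrt b\,\beta,b\tau)$, we assume from now on that $b=1$. Put

$$N=\frac n2+\alpha,\qquad \nu=a-\frac12,\qquad\theta=\beta/\sigma .$$

The letters $C,c$ denote positive constants that depend only on $(a,\alpha)$ and may change between occurrences. Note that $n\le2N\le Cn$. Unless indicated otherwise, expectations refer to the posterior $\pi$. Integrating out $\rho=1/\sigma$ gives

$$
\pi(\theta,\tau)\propto\mathcal L(\theta)\prod_{j=1}^p\tau_j^{\nu-1}e^{-\tau_j-\theta_j^2/(2\tau_j)},\qquad
\mathcal L(\theta)=\int_0^\infty\rho^{2N-1}e^{-\xi\rho^2-\|\rho Y-X\theta\|^2/2}\,d\rho. \tag{2.1}
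$$

**The distribution of $\tau$ given $\theta$.** The $\tau_j$ are conditionally independent, with densities $s^{\nu-1}e^{-s-\theta_j^2/(2s)}/m(\theta_j)$, where

$$m(x)=\int_0^\infty s^{\nu-1}e^{-s-x^2/(2s)}\,ds=2\big(|x|/\sqrt2\big)^\nu\,\mathsf K_\nu\big(\sqrt2|x|\big)$$

and $\mathsf K_\nu$ is the modified Bessel function. Up to a constant, $m$ is the prior density of $\theta_j$. It is bounded if $a>1/2$, and the integral shows that

$$m(x)\le C|x|^{2a-1}\quad(a<\tfrac12),\qquad m(x)\le C\big(1+\log^+x^{-2}\big)\quad(a=\tfrac12).\tag{2.2}$$

By the monotone likelihood ratio property, $\tau_j$ is stochastically increasing in $|\theta_j|$. Integration by parts gives $E[\tau_j^2\mid\theta]=(\nu+1)E[\tau_j\mid\theta]+\theta_j^2/2$, and therefore

$$E[\tau_j\mid\theta]\le a+\tfrac12+|\theta_j|.\tag{2.3}$$

**The distribution of $\theta$ given $\tau$.** Define

$$A_\tau=X^TX+D_\tau^{-1},\quad\hat\beta=A_\tau^{-1}X^TY,\quad M_\tau=I_n+XD_\tau X^T,\quad Q(\tau)=2\xi+Y^TM_\tau^{-1}Y.$$

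Given $\tau$, the variable $R^2=Q/\sigma^2$ is $\chi^2_{2N}$. Given $(\sigma,\tau)$, the vector $\theta$ is $\mathcal N_p(\hat\beta/\sigma,A_\tau^{-1})$. Since $Q=2\xi+\|Y-X\hat\beta\|^2+\hat\beta^TD_\tau^{-1}\hat\beta$, we can write

$$D_\tau^{-1/2}\theta=Rw+SZ,\qquad w=D_\tau^{-1/2}\hat\beta/\sqrt Q,\quad\|w\|\le1,\quad0\preceq S\preceq I_p,\tag{2.4}$$

with $Z$ standard normal and independent of $R$.

**The marginal distribution of $\tau$.** With $\varphi=1/Q$,

$$\pi(\tau)\propto|M_\tau|^{-1/2}\varphi(\tau)^N\prod_j\tau_j^{a-1}e^{-\tau_j}.\tag{2.5}$$

By the Cauchy–Binet formula, $|M_\tau|$ and $|M_\tau|Q(\tau)=2\xi\,|M_\tau+YY^T/(2\xi)|$ are polynomials with nonnegative coefficients, affine in each $\tau_j$. The function $\log|M_\tau|$ is concave in $\tau$ and convex in $(\log\tau_j)_j$. Its derivatives with respect to $\log\tau_j$ are the leverage scores

$$\ell_j(\tau)=\tau_jX_j^TM_\tau^{-1}X_j\in[0,1],\qquad\sum_j\ell_j(\tau)\le n.$$

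The two tangent inequalities at a point $t$ give

$$\prod_j(\tau_j/t_j)^{\ell_j(t)}\le\frac{|M_\tau|}{|M_t|}\le\exp\Big(\sum_j\ell_j(t)\,\tau_j/t_j\Big).\tag{2.6}$$

Also $\varphi(\tau)=\min_y\{(1-y^TY)^2/(2\xi)+y^TM_\tau y\}$, so $\varphi$ is positive, nondecreasing and concave. Any nonnegative, differentiable, concave function $\psi$ on the positive orthant satisfies

$$\sum_j\tau_j\,\partial_j\psi(\tau)\le\psi(\tau),\qquad\psi(s\tau)\ge s\,\psi(\tau)\quad(0<s\le1).\tag{2.7}$$

## 3. Properties of the two-block Gibbs sampler

**Theorem 1.** *Let $a,b,\xi>0$ and $\alpha\ge0$. There is a constant $C=C(a,\alpha)$ such that, for all $n,p,X,Y$ and all $\kappa\ge3$ with $\max_j\|X_j\|^2\le b\kappa$,*

$$
T\le\begin{cases}
Cn,&a>1,\\
C^n,&1/2<a\le1,\\
\min\{(C\log\kappa)^n,\ (Cn)^{12n}\},&a=1/2,\\
(C\kappa^{1/2-a})^n,&0<a<1/2.
\end{cases}
$$

The Markov operator $K$ of $\Phi$ is positive and self-adjoint, and its range consists of functions of $\theta$. Hence

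$$T=\sup_f\frac{\operatorname{Var}f}{\mathcal E(f)},\qquad\mathcal E(f)=\langle f,(I-K)f\rangle=E\operatorname{Var}(f\mid\tau),$$

where $f$ ranges over bounded nonconstant functions of $\theta$. Fix such an $f$ and put $g(\tau)=E[f\mid\tau]$. Write $\nabla g$ for the gradient in the coordinates $\log\tau_j$. We prove three lemmas and then consider four cases. The first lemma is a Cramér–Rao inequality.

**Lemma 3.1.** *For every $\tau$, $\ \|\nabla g(\tau)\|^2\le4N\operatorname{Var}(f\mid\tau)$.*

*Proof.* By (2.1), $\nabla_jg=\frac12\operatorname{Cov}(f,\theta_j^2/\tau_j\mid\tau)$. Let $x$ be a unit vector and $V=\operatorname{diag}(x)$. By (2.4),

$$\sum_jx_j\theta_j^2/\tau_j=R^2\,w^TVw+2R\,w^TVSZ+Z^TSVSZ.$$

The three terms are uncorrelated, with variances at most $4N$, $8N$ and $2$. Their sum is at most $16N$. The Cauchy–Schwarz inequality gives $(x^T\nabla g)^2\le4N\operatorname{Var}(f\mid\tau)$. ∎

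The second lemma is the main estimate. The vector $t$ in its statement equals $\mathbf 1=(1,\dots,1)$ in every application except the last.

**Lemma 3.2.** *Let $t\in(0,1]^p$ and $B=\{j:t_j<1\}$. There are weights $\eta_j\in[0,2]$, not depending on $f$, which vanish on $B$ and satisfy $\sum_j\eta_j\le2N$, such that*

$$\min_{\gamma\in\mathbb R}E\big[(f-\gamma)^2\,\Omega(\theta)\big]\le C^n\mathcal E(f),$$

*where*

$$\Omega(\theta)=\prod_{j\notin B}\frac{e^{-\eta_j|\theta_j|}}{(1+m(\theta_j))^{\ell_j(t)}}\ \prod_{j\in B}\left\{\frac{e^{-\theta_j^2/(2t_j)}}{m(\theta_j)}\int_{t_j}^\infty s^{\nu-1}e^{-s}\,ds\right\}\le1.$$

*Proof.* In Steps 1–4 we take $t=\mathbf 1$ and write $\ell_j=\ell_j(\mathbf 1)$.

*Step 1: a minorant of $\pi(\tau)$.* Let $\tau^*$ maximize $\varphi$ over the simplex $\{\tau:\tau_j\ge1,\ \sum_j(\tau_j-1)=N\}$. Put $\varphi^*=\varphi(\tau^*)$ and $d_j=N\partial_j\varphi(\tau^*)/\varphi^*\ge0$. By (2.7), $\sum_jd_j\tau_j^*\le N$, so $\sum_jd_j\le N$. By optimality, $d_j=\max_id_i$ whenever $\tau_j^*>1$. Hence

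$$N\max_id_i=\sum_jd_j(\tau_j^*-1)\le N,$$

and so $d_j\le1$. Concavity gives $\varphi(\tau)\le\varphi^*\exp(\sum_jd_j\tau_j/N)$. Set $\eta_j=d_j+\ell_j/2$ and

$$\omega(\tau)=\min\Big(1,\frac{\varphi^*}{\varphi(\tau)}\Big)^N\Big(\frac{|M_\tau|}{|M_{\mathbf 1}|}\Big)^{1/2}e^{-\sum_j\ell_j\tau_j/2}.$$

Using (2.6) for the upper bound,

$$\big(|M_\tau|/|M_{\mathbf 1}|\big)^{1/2}e^{-\sum_j\eta_j\tau_j}\le\omega(\tau)\le1.\tag{3.1}$$

By (2.5), the measure $\omega(\tau)\pi(\tau)\,d\tau$ is proportional to $G\,d\mu$, where

$$G=\min(\varphi/\varphi^*,1)^N,\qquad\mu=\bigotimes_j\text{Gamma}(a,1+\ell_j/2).$$

The function $G$ is nondecreasing and at most one.

*Step 2: $\int G\,d\mu\ge C^{-n}$.* We tilt by a determinant, as in volume sampling [8]. Let $\mu^*=\bigotimes_j\text{Gamma}(a,1/\tau_j^*)$, which has mean $a\tau^*$, and put

$$dP^*=\frac{|M_\tau|}{|M_{a\tau^*}|}\,d\mu^*.$$

Both $|M_\tau|$ and $|M_\tau|Q$ are affine in each coordinate. Therefore $P^*$ is a probability measure and $E^*Q=Q(a\tau^*)$. By (2.7) and monotonicity, $Q(a\tau^*)\le\max(1,1/a)\,Q(\tau^*)$. Since $\log G\ge-NQ/Q(\tau^*)$, we obtain $E^*\log G\ge-Cn$.

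Under $P^*$, the law of $\tau_j/\tau_j^*$ is a mixture of Gamma$(a,1)$ and Gamma$(a+1,1)$, so its mean is at most $a+1$. The numbers $r_j=\tau_j^*(1+\ell_j/2)\ge1$ satisfy $\sum_j(r_j-1)\le3N$. By (2.6) and the form of the Gamma density,

$$E^*\log\frac{dP^*}{d\mu}\le\sum_j\Big(\frac{\ell_j(a\tau^*)}a+r_j-1\Big)E^*\frac{\tau_j}{\tau_j^*}\le(a+1)\Big(\frac na+3N\Big).$$

Jensen's inequality now gives

$$\log\int G\,d\mu\ge E^*\log G-E^*\log\frac{dP^*}{d\mu}\ge-Cn.$$

*Step 3: a Poincaré inequality.* A log-concave law on $\mathbb R$ has Poincaré constant at most $12$ times its variance [4]. This applies to the logarithm of a Gamma variable, whose variance depends only on $a$. Proposition A1, in the coordinates $\log\tau_j$, and Lemma 3.1 give

$$\min_\gamma E[\omega\,(g-\gamma)^2]\le C^nE[\omega\,\|\nabla g\|^2]\le C^n\mathcal E(f).$$

Since $E[\omega(f-\gamma)^2]=E[\omega\operatorname{Var}(f\mid\tau)]+E[\omega(g-\gamma)^2]$, it follows that

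$$\min_\gamma E[\omega\,(f-\gamma)^2]\le C^n\mathcal E(f).\tag{3.2}$$

*Step 4: $E[\omega\mid\theta]\ge C^{-n}\Omega(\theta)$.* Let $\hat P$ be the product law proportional to $e^{-\sum_j\eta_j\tau_j}\pi(\tau\mid\theta)$. By (3.1), (2.3) and Jensen's inequality,

$$E[\omega\mid\theta]\ge C^{-n}e^{-\sum_j\eta_j|\theta_j|}\,\hat E\big(|M_\tau|/|M_{\mathbf 1}|\big)^{1/2}.$$

Put $\chi_j=1\{\tau_j\ge1\}$ and $q_j=\hat E\chi_j$. Coordinatewise, $\chi\le\tau$ and $\chi\le\mathbf 1$. Independence and (2.6) therefore give

$$\hat E\Big(\frac{|M_\tau|}{|M_{\mathbf 1}|}\Big)^{1/2}\ge\hat E\frac{|M_\chi|}{|M_{\mathbf 1}|}=\frac{|M_q|}{|M_{\mathbf 1}|}\ge\prod_jq_j^{\ell_j}.$$

If $|\theta_j|\le1$, then $q_j\ge m(\theta_j)^{-1}\int_1^\infty s^{\nu-1}e^{-3s-1/2}ds$. Moreover $q_j$ increases with $|\theta_j|$. Thus $q_j\ge c/(1+m(\theta_j))$ for all $\theta_j$. Together with (3.2), this proves the lemma for $t=\mathbf 1$.

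*Step 5: general $t$.* Define

$$\omega_B(\theta,\tau)=\prod_{j\in B}1\{\tau_j\ge t_j\}\exp\Big(\frac{\theta_j^2}{2\tau_j}-\frac{\theta_j^2}{2t_j}\Big)\le1.$$

Consider the probability measure proportional to $\omega_B\pi$. By (2.1), under this measure $\tau_B$ is independent of $(\theta,\tau_{B^c})$, and the latter pair has law $\pi(\cdot\mid\tau_B=t_B)$. Consequently

$$\mathcal E(f)\ge E[\omega_B(f-g)^2]\ge E[\omega_B]\;E\big[\operatorname{Var}(f\mid\tau)\mid\tau_B=t_B\big].$$

Now apply Steps 1–3 to $\pi(\cdot\mid\tau_B=t_B)$, with all sums restricted to $B^c$. Every property used there persists when $\tau_B$ is held at $t_B$. If $B^c$ is empty, take $\omega=1$. Multiplying the resulting inequality by $E[\omega_B]$ gives

$$\min_\gamma E\big[\omega(\tau_{B^c})\,\omega_B\,(f-\gamma)^2\big]\le C^n\mathcal E(f).$$

Given $\theta$, the factors $\omega$ and $\omega_B$ are independent. Step 4 bounds $E[\omega\mid\theta]$, and $E[\omega_B\mid\theta]$ is exactly the second product in $\Omega$. ∎

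**Lemma 3.3.** *If $0\le\zeta_j\le3$ and $\sum_j\zeta_j\le4N$, then $V=\sum_j\zeta_j|\theta_j|$ satisfies $KV\le V/4+Cn$.*

*Proof.* By the Cauchy–Schwarz inequality and (2.4),

$$E[V\mid\tau]\le\Big(\sum_j\zeta_j\tau_j\Big)^{1/2}\Big(\sum_j\zeta_j(2Nw_j^2+1)\Big)^{1/2}\le\frac14\sum_j\zeta_j\tau_j+10N.$$

Now apply (2.3). ∎

Suppose that $V_1,V_2\ge0$ satisfy $KV_i\le(1-\Lambda_i^{-1})V_i+L_i/\Lambda_i$, with $1\le\Lambda_i\le\Lambda$ and $L_i>0$. Proposition A2, applied to $f-\gamma$, and Lemma 3.2 then give

$$T\le\frac{C^n\Lambda}{\inf_{\mathcal S}\Omega},\qquad\mathcal S=\{V_1\le4L_1,\ V_2\le4L_2\}.\tag{3.3}$$

We will also use the following consequence of Jensen's inequality and $\sum_j\ell_j(t)\le n$. For $x_j\ge0$,

$$\prod_j(1+x_j)^{\ell_j(t)}\le\Big(1+\frac1n\sum_j\ell_j(t)\,x_j\Big)^n.\tag{3.4}$$

*Proof of Theorem 1.*

**Case 1: $a>1$.** Given $\theta$, the variable $\log\tau_j$ has a log-concave density whose potential has second derivative at least $\sqrt2|\theta_j|$. Its variance is bounded for $|\theta_j|\le1$, because $\nu>0$. By [4, 5], its Poincaré constant is at most $C/(1+|\theta_j|)$. Tensorization gives

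$$E\operatorname{Var}(g\mid\theta)\le CE\|\nabla g\|^2.$$

Let $U=-\log m$ and $F(\theta)=E[g\mid\theta]$. Differentiation and Proposition A3 show that

$$\theta_j^2\operatorname{Var}(\tau_j^{-1}\mid\theta)=\frac{U'(\theta_j)}{\theta_j}-U''(\theta_j)\le C(1+|\theta_j|)\,U''(\theta_j).$$

We have $\partial_jF=-\theta_j\operatorname{Cov}(g,\tau_j^{-1}\mid\theta)$. Condition on the other coordinates of $\tau$, and apply the Cauchy–Schwarz inequality and the one-dimensional Poincaré inequality. This gives

$$(\partial_jF)^2\le C\,U''(\theta_j)\,E[(\nabla_jg)^2\mid\theta].$$

Since $2N\ge1$, the function $\mathcal L$ is a marginal of a log-concave function, and is therefore log-concave. The density of $\theta$ is proportional to $\mathcal L(\theta)e^{-\sum_jU(\theta_j)}$. The Brascamp–Lieb inequality [5] yields

$$\operatorname{Var}F\le\sum_jE\frac{(\partial_jF)^2}{U''(\theta_j)}\le CE\|\nabla g\|^2.$$

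If $U''$ is unbounded at zero, one first uses $\min(U'',k)$ and lets $k\to\infty$. Dominated convergence applies because $U''$ is integrable and $\nabla g$ is bounded. By Lemma 3.1,

$$\operatorname{Var}f=\mathcal E(f)+E\operatorname{Var}(g\mid\theta)+\operatorname{Var}F\le Cn\,\mathcal E(f).$$

**Case 2: $1/2<a\le1$.** Take $t=\mathbf 1$, $V_1=\sum_j\eta_j|\theta_j|$ and $V_2=0$. By Lemma 3.3 we may take $\Lambda=2$ and $L_1=Cn$. Since $m$ is bounded, $\Omega\ge C^{-n}$ on $\mathcal S$. Thus (3.3) gives $T\le C^n$.

**Case 3: $0<a<1/2$.** Keep $t$ and $V_1$ as in Case 2. For small values of $\theta_j$ we use a negative moment, as in [15]. Given $(\sigma,\tau)$, the variable $\theta_j$ is normal with variance

$$(A_\tau^{-1})_{jj}\ge1/(A_\tau)_{jj}\ge(\kappa+\tau_j^{-1})^{-1}.\tag{3.5}$$

Its negative absolute moments are largest when its mean is zero. Hence

$$E[|\theta_j|^{-a}\mid\tau]\le\frac{\Gamma(\frac{1-a}2)}{2^{a/2}\,\Gamma(\frac12)}\big(\tau_j^{-a/2}+\kappa^{a/2}\big).$$

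The substitution $\tau_j=\theta_j^2/(2s)$ and dominated convergence show that

$$|\theta_j|^a\,E[\tau_j^{-a/2}\mid\theta]\longrightarrow\frac{2^{a/2}\,\Gamma(\frac{1-a}2)}{\Gamma(\frac12-a)}\qquad(\theta_j\to0).$$

Away from zero, $E[\tau_j^{-a/2}\mid\theta]$ is bounded. The product of the two constants is less than one, by strict log-convexity of $\Gamma$. Therefore $V_2=n^{-1}\sum_j\ell_j(\mathbf 1)|\theta_j|^{-a}$ satisfies

$$KV_2\le(1-c)V_2+C\kappa^{a/2}.$$

We may take $\Lambda=C$ and $L_2=C\kappa^{a/2}$. By (2.2), $1+m(x)\le C(1+|x|^{-a})^{(1-2a)/a}$. Now (3.4) gives $\Omega\ge(C\kappa^{1/2-a})^{-n}$ on $\mathcal S$, and (3.3) gives the result.

**Case 4: $a=1/2$.** For $t\in(0,1]^p$ and $q\ge1$, both chosen below, define

$$y_j=\log^+\frac{t_j}{\theta_j^2},\quad z_j=\log^+\frac{t_j}{\tau_j},\quad\|x\|_q=\Big(\frac1n\sum_j\ell_j(t)|x_j|^q\Big)^{1/q},\quad V_2=\|y\|_q.$$

We first estimate the effect of each of the two draws.

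Suppose $y_j\ge q$. Given $\theta$, the variable $\log(t_j/\tau_j)$ has density proportional to $\exp(-t_je^{-x}-e^{x-y_j}/2)$. This function lies between $1/5$ and $1$ on $[0,y_j]$. Since $(y_j+x)^q\le y_j^qe^x$ for $x\ge0$,

$$E[z_j^q\mid\theta]\le\frac5{y_j}\Big(\frac{y_j^{q+1}}{q+1}+y_j^q\int_0^\infty e^{x-e^x/2}\,dx\Big)\le\frac{15}q\,y_j^q.$$

By stochastic monotonicity, $E[z_j^q\mid\theta]\le(15/q)\max(y_j,q)^q$ in all cases. Hence

$$E\big[\|z\|_q\mid\theta\big]\le(15/q)^{1/q}(V_2+q).\tag{3.6}$$

Next put $v_j(\tau)=(A_\tau^{-1})_{jj}+\hat\beta_j^2/Q$. Given $\tau$, the variable $\theta_j/\sqrt{v_j}$ is a linear combination of $R$ and an independent standard normal variable, with squared coefficients summing to one. Because $2N\ge1$, both have densities bounded by an absolute constant, and so does the combination. Thus $P(\log^+(v_j/\theta_j^2)>x\mid\tau)\le Ce^{-x/2}$, which gives

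$$E[V_2\mid\tau]\le\big\|\big(\log^+(t_j/v_j)\big)_j\big\|_q+Cq.\tag{3.7}$$

*The bound involving $\kappa$.* Take $t=\mathbf 1$, $q=30$, and $V_1$ as in Case 2. By (3.5), $\log^+(1/v_j)\le z_j+\log(1+\kappa)$. Combining this with (3.6) and (3.7),

$$KV_2\le2^{-1/30}V_2+C\log\kappa.$$

By (2.2) and (3.4), $\Omega\ge(C\log\kappa)^{-n}$ on $\mathcal S$. Hence $T\le(C\log\kappa)^n$.

*The bound free of $\kappa$.* The data may force some coefficients to be very small, and we choose $t$ to match their scales. Let $\bar X=(I_n+YY^T/(2\xi))^{-1/2}X$. Define $\bar A_\tau$, $\bar M_\tau$ and $\bar\ell_j$ as in Section 2, with $\bar X$ in place of $X$. The Sherman–Morrison formula gives $\bar A_\tau^{-1}=A_\tau^{-1}+\hat\beta\hat\beta^T/Q$. Therefore

$$v_j=(\bar A_\tau^{-1})_{jj}=\tau_j(1-\bar\ell_j(\tau)),\qquad\frac1{v_j}=\frac1{\tau_j}+\bar X_j^T\big(\bar M_\tau-\tau_j\bar X_j\bar X_j^T\big)^{-1}\bar X_j.\tag{3.8}$$

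Since $v_j\ge(A_\tau^{-1})_{jj}=\tau_j(1-\ell_j(\tau))$, we have $\bar\ell_j\le\ell_j$. Also

$$v_j=\min_{x\in\mathbb R^n}\Big\{\|x\|^2+\sum_i\tau_i(\delta_{ij}-\bar X_i^Tx)^2\Big\},$$

so $v_j$ is nondecreasing and concave in $\tau$.

Put $\varepsilon=1/(16N^2)$, and let $t$ maximize $(1-\varepsilon)\sum_j\log t_j-\log|\bar M_t|$ over $(0,1]^p$. A maximizer exists because $|\bar M_t|\ge1$. This is a reweighting that caps leverage scores, as in [7]. The optimality conditions give

$$\bar\ell_j(t)\le1-\varepsilon\ \text{ for all }j,\qquad\text{with equality for }j\in B.\tag{3.9}$$

In particular, $|B|\le2n$ and $\ell_j(t)\ge1/2$ on $B$.

We first control $W=\sum_{j\in B}\theta_j^2/t_j$. Let $\Psi(\tau)=\sum_{j\in B}v_j(\tau)/t_j$, so that $E[W\mid\tau]\le2N\Psi(\tau)$. Let $J$ be the diagonal matrix with entries $1\{j\in B\}/t_j$. By (3.8) and (3.9),

$$\operatorname{tr}(J\bar A_t^{-1})=\Psi(t)=\varepsilon|B|\le\tfrac12,$$

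and so $\bar A_t-J\succeq\bar A_t/2$. It follows that the increasing limit $\Psi_\infty(\tau_{B^c})$ of $\Psi$, as all coordinates of $\tau_B$ tend to infinity, is finite and smooth. It is also nondecreasing and concave, and $\Psi_\infty(\mathbf 1)\le4n\varepsilon\le1/(2N)$. Its tangent inequality at $\mathbf 1$ and (2.7) give

$$E[W\mid\tau]\le1+\sum_je_j\tau_j,\qquad e_j\ge0,\quad\sum_je_j\le1.$$

Put $V_0=\sum_j(\eta_j+e_j)|\theta_j|$. Then $KW\le V_0+C$ by (2.3). By Lemma 3.3, the function $V_1=V_0+W/4$ satisfies $KV_1\le V_1/2+Cn$.

We next control $V_2$. Choose $q=30(1+2n/\varepsilon)\le Cn^3$ and put $s=(2n/\varepsilon)^{1/q}\|z\|_q$. By Markov's inequality, $\sum_{i:z_i>s}\bar\ell_i(t)\le\varepsilon/2$. Using $t_i\bar X_i\bar X_i^T\preceq\bar\ell_i(t)\bar M_t$ and (3.9), we obtain

$$\bar M_\tau-\tau_j\bar X_j\bar X_j^T\succeq e^{-s}\Big(\bar M_t-\sum_{i:\ i=j\text{ or }z_i>s}t_i\bar X_i\bar X_i^T\Big)\succeq\frac\varepsilon2\,e^{-s}\bar M_t.$$

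By (3.8),

$$t_j/v_j\le e^{z_j}+2e^s/\varepsilon\le(3/\varepsilon)\,e^{\max(z_j,s)}.$$

The first term on the right of (3.7) is therefore at most $(q/30)^{1/q}\|z\|_q+\log(3/\varepsilon)$. With (3.6), this gives

$$KV_2\le2^{-1/q}V_2+Cq\le\Big(1-\frac1{2q}\Big)V_2+Cq.$$

Thus (3.3) applies with $\Lambda=2q$, $L_1=Cn$ and $L_2=Cq^2$.

It remains to bound $\Omega$. We have $\int_{t_j}^\infty x^{-1}e^{-x}dx\ge c(1+\log t_j^{-1})$, while (2.2) gives $m(\theta_j)\le C(1+\log t_j^{-1})(1+y_j)$. Since $\ell_j(t)\ge1/2$ on $B$, (3.4) shows that on $\mathcal S$

$$\Omega\ge C^{-n}e^{-V_0-W/2}\prod_j(1+y_j)^{-2\ell_j(t)}\ge C^{-n}(1+V_2)^{-2n}\ge(Cn)^{-12n}.$$

Hence $T\le(Cn)^{12n}$. ∎

## 4. Properties of the three-block Gibbs sampler

No bound of the kind in Theorem 1 holds for $\tilde\Phi$. The cause is the dependence between $\beta$ and $\sigma^2$ identified for the lasso in [18].

**Theorem 2.** *For all $a,b,\xi>0$, all $\alpha\ge0$ and all $n,p,X,Y$,*

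$$\tilde T\ge\frac{2p}{3(n/2+\alpha)^2}.$$

*Proof.* The new value of $\beta$ is $\hat\beta+\sigma A_\tau^{-1/2}Z$. Completing the square in the conditional density of the error variance shows that the new value of $\sigma^2$ is

$$\frac{Q(\tau)+\sigma^2\|Z\|^2}{\chi^2_{p+2N}}\ge\sigma^2F,\qquad F=\frac{\chi^2_p}{\chi^2_{p+2N}}.$$

The two chi-square variables are independent of each other and of the past.

Let $\tilde K$ be the Markov operator on functions with mean zero, and let $F_1,F_2,\dots$ be independent copies of $F$. For $H=\{\sigma^2>s\}$ and $f=1_H-\pi(H)$,

$$\langle f,\tilde K^kf\rangle\ge\pi(H)\big\{P(F_1\cdots F_k\ge1)-\pi(H)\big\}.$$

Letting $s\to\infty$ gives $\|\tilde K^k\|\ge P(F_1\cdots F_k\ge1)$. By Cramér's theorem, the spectral radius is at least

$$\varrho=\inf_{x\ge0}EF^x=\frac{\Gamma(p/2+N/2)^2}{\Gamma(p/2)\,\Gamma(p/2+N)}.$$

On $[p/2,\infty)$ we have $(\log\Gamma)''\le2/p+4/p^2\le6/p$. Hence $1-\varrho\le-\log\varrho\le3N^2/(2p)$. ∎

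## 5. Properties of the sandwich Markov chain

The extra step of $\Phi^*$ replaces $\tau$ by $s\tau$, where $s>0$ has density proportional to $s^{p-1}\pi(s\tau)$ [20, Section 5]. Equivalently, it redraws $\tau$ from its posterior distribution given the direction $\tau/\|\tau\|$. Call $g(\tau)$ *scale invariant* if it depends only on this direction. The first assertion below is a special case of the comparison in [12].

**Lemma 5.1.** *We have $T^*\le T$, so the bounds of Theorem 1 hold for $T^*$. Moreover, for every bounded nonconstant $f(\theta)$ and every bounded scale-invariant $g(\tau)$,*

$$T^*\ge\frac{\operatorname{Var}f}{E(f-g)^2}.$$

*Proof.* The extra step acts as a conditional expectation. The Markov operator $K^*$ of $\Phi^*$ is therefore self-adjoint, with

$$\langle f,K^*f\rangle=E\big(E[f\mid\tau/\|\tau\|]\big)^2.$$

Its Dirichlet form is thus the minimum of $E(f-g)^2$ over scale-invariant $g$. The form $\mathcal E(f)$ is the minimum over all functions $g(\tau)$. Both assertions follow. ∎

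## 6. Examples

For every $a<1$, the bounds of Theorem 1 are sharp up to the constant in the exponent, even for the sandwich chain.

**Theorem 3.** *Let $0<a<1$, $b,\xi>0$ and $\alpha\ge0$. There are positive constants $c,n_0,\kappa_0$, depending only on $(a,\alpha)$, with the following property. For all $n\ge n_0$ and $\kappa\ge\kappa_0$, some data set with $p\le n$ and $\max_j\|X_j\|^2\le b\kappa$ satisfies*

$$T\ge T^*\ge\begin{cases}e^{cn},&1/2<a<1,\\ \min(n,\log\kappa)^{cn},&a=1/2,\\ \kappa^{cn},&0<a<1/2.\end{cases}$$

### 6.1. A design with one linear dependence

Let $k$ be odd, with $p=2k\le n$. Split the predictors into groups $I$ and $J$ of size $k$, and put $s=1_I-1_J$. For $1\le\lambda\le\kappa$, choose $X$ and $Y$ such that

$$X^TX=\lambda\big(I_p-ss^T/p\big),\qquad Y=\sqrt\xi\,X1_I.$$

The cosine of the angle between two distinct columns is $\pm1/(p-1)$. Since $Xs=0$, either group explains $Y$ equally well. Up to a constant factor,

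$$e^{-\|\rho Y-X\theta\|^2/2}=\int_{\mathbb R}\exp\Big(-\frac\lambda2\big\|\theta-\rho\sqrt\xi\,1_I-xs\big\|^2\Big)dx.$$

Substitute $u=\rho\sqrt\xi+x$ and $v=-x$ in (2.1). Let $\phi_\lambda$ be the $\mathcal N(0,1/\lambda)$ density, and put

$$m_\lambda(u)=(m*\phi_\lambda)(u)=\int_0^\infty\frac{x^{a-1}e^{-x}}{\sqrt{x+1/\lambda}}\exp\Big(-\frac{u^2}{2(x+1/\lambda)}\Big)dx.\tag{6.1}$$

The posterior can then be generated in two stages. First, $(u,v)$ has density proportional to

$$(u+v)^{2N-1}e^{-(u+v)^2}m_\lambda(u)^k\,m_\lambda(v)^k,\qquad u+v>0.\tag{6.2}$$

Then the pairs $(\theta_j,\tau_j)$ are drawn independently. For $j\in I$ their density is

$$\phi_\lambda(\theta_j-u)\,\tau_j^{\nu-1}e^{-\tau_j-\theta_j^2/(2\tau_j)}\big/m_\lambda(u),\tag{6.3}$$

and for $j\in J$ one replaces $u$ by $v$. Using sample medians, define

$$f=1\Big\{\operatorname*{med}_{j\in I}|\theta_j|>\operatorname*{med}_{j\in J}|\theta_j|\Big\},\qquad g=1\Big\{\operatorname*{med}_{j\in I}\tau_j>\operatorname*{med}_{j\in J}\tau_j\Big\}.$$

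By symmetry $\operatorname{Var}f=1/4$, and $g$ is scale invariant. Lemma 5.1 gives

$$T^*\ge\frac1{4P(f\ne g)}.\tag{6.4}$$

### 6.2. Proof of Theorem 3

**Case 1: $1/2<a<1$.** Take $\lambda=1$. By the asymptotics of $\mathsf K_\nu$ [1, Section 9.7], $m(x)$ is within constant factors of $(1+|x|)^{a-1}e^{-\sqrt2|x|}$. The logarithm of this function is Lipschitz, so the same estimate holds for $m_1$. Because $a<1$, there is an $x_0>0$ such that

$$m_1(x)\,m_1(0)>m_1(x/2)^2\qquad(x\ge x_0).$$

Fix $r\ge2$ so large that every maximizer of $x^rm_1(x/2)^2$ on $[0,\infty)$ exceeds $x_0$. On the half-plane $u+v\ge0$, put

$$F(u,v)=(u+v)^rm_1(u)\,m_1(v).$$

This function is continuous and integrable, and it vanishes on the boundary and at infinity. By the choice of $r$, its maximum on the diagonal $u=v$ is strictly smaller than its overall maximum. Choose $\gamma$ strictly between these two values. The set $\mathcal C=\{F\ge\gamma\}$ is compact and disjoint from $\{|u|=|v|\}$.

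Let $k$ be the largest odd integer with $rk\le n-1$. Then (6.2) equals $F^k\,(u+v)^he^{-(u+v)^2}$ with $0\le h\le2\alpha+2r$. Its integral outside $\mathcal C$ is at most $C\gamma^{k-1}$. Its integral near a maximizer of $F$ is at least $c\gamma_1^k$ for some $\gamma_1>\gamma$. Thus

$$P((u,v)\notin\mathcal C)\le Ce^{-ck}.$$

Under (6.3), the laws of $\tau_j$ and of $|\theta_j|$ have strictly monotone likelihood ratios in $|u|$. For $\tau_j$ this is visible in (6.1). For $|\theta_j|$ it follows because the density is proportional to $m(x)e^{-x^2/2}\cosh(ux)$. Both population medians are therefore continuous and strictly increasing in $|u|$.

By compactness and Hoeffding's inequality, both $f$ and $g$ equal $1\{|u|>|v|\}$ with conditional probability at least $1-Ce^{-ck}$, uniformly on $\mathcal C$. Hence $P(f\ne g)\le Ce^{-cn}$, and (6.4) gives the result.

**Case 2: $0<a\le1/2$.** Let $k$ be the largest odd integer with $2k\le n$. Take $\lambda=\kappa$ if $a<1/2$, and $\lambda=\min(\kappa,e^n)$ if $a=1/2$. By (6.1), the height $H=m_\lambda(0)$ satisfies

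$$H\ge c\lambda^{1/2-a}\quad(a<\tfrac12),\qquad H\ge c\log\lambda\quad(a=\tfrac12).\tag{6.5}$$

We may assume $H\ge1$. Again by (6.1), $m_\lambda(v)\ge e^{-1/2}H$ for $0\le v\le\lambda^{-1/2}$, and $m_\lambda(u)\ge c$ for $1\le u\le2$. The total mass of (6.2) is therefore at least

$$\lambda^{-1/2}(cH)^k.\tag{6.6}$$

We also need the upper bounds

$$m_\lambda(u)\le H,\qquad m_\lambda(u)\le Cu^{-1}e^{-u/2},\qquad\max\{m_\lambda(u),m(u)\}\le Cu^{a-1}\qquad(u>0).\tag{6.7}$$

To obtain them, write $y=x+1/\lambda$ in (6.1). The second bound follows from $y^{-1/2}e^{-u^2/(4y)}\le C/u$ and $u^2/(4y)+y/4\ge u/2$. The third follows from $y^{-1/2}e^{-u^2/(2y)}\le Cu^{a-1}y^{-a/2}$, which also covers $\lambda=\infty$.

Put $\delta=1/H$. Call $j$ *small* if $|\theta_j|\le\delta$ and $\tau_j\le\delta^2$. Call it *large* if $|\theta_j|>\delta$ and $\tau_j>\delta^2$. Consider the numerator of (6.3).

- Its integral over the event that $j$ is not small is at most
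$$\max\Big\{m(\delta),\int_{\delta^2}^\infty x^{\nu-1}e^{-x}dx\Big\}\le2m(\delta)\le CH^{1-a}.$$
This holds for every value of $u$, and so also for $j\in J$.
- For $u>0$, its integral over the event that $j$ is not large is at most $CH^{-a}/u$. For $u\le2\delta$ this follows from (6.7). For $u>2\delta$, the event $\tau_j\le\delta^2$ contributes at most $C\delta^{2a}/u$ by (6.1). The event $|\theta_j|\le\delta$ contributes at most $(2/u)\int_{-\delta}^\delta m\le C\delta^a/u$, because $\phi_\lambda(x)\le1/|x|$.

By symmetry it suffices to consider $u>v$, so that $|v|<u$. If most of $I$ is large and most of $J$ is small, then $f=g=1$. Hence $f\ne g$ requires at least $(k+1)/2$ failures in one of the two groups. Take a union bound over the failing coordinates, and use the first two bounds in (6.7) for the remaining coordinates of $J$ and $I$, respectively. The unnormalized mass of $\{f\ne g\}$ is then at most

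$$C^kH^{k-ak/2}\int_0^\infty(2u)^{2N}u^{-k}e^{-(k-1)u/4}\,du\le C^kH^{k-ak/2}.$$

The last step uses the Gamma integral and $k\le N\le Ck$. Dividing by (6.6),

$$P(f\ne g)\le\lambda^{1/2}C^kH^{-ak/2}.$$

If $a<1/2$, then (6.4) and (6.5) give $\log T^*\ge cn\log\kappa$ for large $n$ and $\kappa$. If $a=1/2$, then $\lambda^{1/2}\le C^k$, and they give $\log T^*\ge cn\log\log\lambda$. ∎

### 6.3. Discussion of the results

For $a\le1$, the bounds obtained with $t=\mathbf 1$ all have the form $\{C\,m(\kappa^{-1/2})\}^n$. Each observation costs a factor comparable to the height of the prior density at the resolution of the design. Additional predictors cost nothing. This height is bounded over all designs exactly when $a>1/2$, which is why the trace class threshold reappears.

Since $K$ is self-adjoint, the asymptotic variance of the ergodic average of any square-integrable $f$ is at most $(2T-1)\operatorname{Var}f$. Theorem 1 therefore also bounds the loss of Monte Carlo efficiency independently of $p$.

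The results have two limitations. First, they concern the worst case. For $a>1$ they prove $T<\tilde T$ once $p>Cn^3$, but for $a\le1$ they prove it only when $p$ is at least exponential in $n$. Second, we do not claim that $C^n$ is sharp at the single value $a=1$. The polynomial bound of [13] suggests that it is not.

## Appendix

Notation introduced in the proofs below is local to each proof.

**Proposition A1.** *Let $\mu=\mu_1\otimes\cdots\otimes\mu_p$ be a probability measure on $\mathbb R^p$. Suppose that $\operatorname{Var}_{\mu_j}h\le C_P\int h'^2d\mu_j$ for every $j$ and every $C^1$ function $h$. Let $G:\mathbb R^p\to(0,1]$ be continuous and nondecreasing in each coordinate. Then every bounded $C^1$ function $h$ on $\mathbb R^p$ satisfies*

$$\Big(\int G\,d\mu\Big)^2\min_\gamma\int(h-\gamma)^2G\,d\mu\le7C_P\int\|\nabla h\|^2G\,d\mu.$$

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Let $G_t,h_t$ be the sections at the value $t$ of the last coordinate. Integrating over the other coordinates, put

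$$w_t=\int G_t,\qquad m_t=\frac1{w_t}\int G_th_t,\qquad S_t=\int G_t(h_t-m_t)^2.$$

Let $\bar w=\int G\,d\mu$ and $\bar S=\min_\gamma\int(h-\gamma)^2G\,d\mu$. Draw two independent values from $\mu_p$ and label them $t\le t'$. Write $w,S$ for the quantities at $t$, and $w',S'$ for those at $t'$. Put $\delta=w'-w\ge0$ and $\Delta=m_t-m_{t'}$. The variance decomposition gives

$$\bar w\bar S=\int w_xS_x\,d\mu_p(x)+\tfrac12EJ,\qquad J=\delta(S+w\Delta^2-S')+w^2\Delta^2.$$

The covariance of $w_x$ and $w_xS_x$ under $\mu_p$ is $\frac12E[\delta(w'S'-wS)]$. Hence

$$\bar w^2\bar S-\int w_x^2S_x\,d\mu_p(x)=\tfrac12E\big[\bar wJ-\delta(w'S'-wS)\big].\tag{A.1}$$

Define $A,B,D\ge0$ by

$$A^2=\int G_t(h_{t'}-m_{t'})^2,\quad B^2=\int(G_{t'}-G_t)(h_{t'}-m_{t'})^2,\quad D^2=\int G_t(h_t-h_{t'})^2.$$

Then $S'=A^2+B^2$ and $S+w\Delta^2=\int G_t(h_t-m_{t'})^2\le(A+D)^2$. Moreover,

$$w\Delta=\int G_t(h_t-h_{t'})-\int(G_{t'}-G_t)(h_{t'}-m_{t'}),$$

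so $w|\Delta|\le\sqrt w\,D+\sqrt\delta\,B$. These relations give

$$J\le2\delta AD+2\sqrt{w\delta}\,BD+w'D^2,$$

$$w'S'-wS\ge\delta A^2+w'B^2-2wAD-wD^2.$$

All of $\bar w,w,w',\delta$ are at most one. The bracket in (A.1) is therefore at most

$$(4\delta AD-\delta^2A^2)+\big(2\sqrt{w'\delta}\,BD-w'\delta B^2\big)+2D^2\le7D^2.$$

Finally, fix the other coordinates and put $\psi(x)=\int_0^x\sqrt{G_y}\,|\partial_yh_y|\,dy$. Since $G$ is nondecreasing,

$$G_t(h_t-h_{t'})^2\le(\psi(t')-\psi(t))^2.$$

The Poincaré inequality for $\mu_p$ gives $ED^2\le2C_P\int(\partial_ph)^2G\,d\mu$. Insert this in (A.1) and apply the induction hypothesis to each $w_x^2S_x$. ∎

**Proposition A2.** *Let $K$ be a reversible Markov kernel with Dirichlet form $\mathcal E$. Let $V_1,V_2\ge0$ be almost surely finite, and suppose that $KV_i\le(1-\Lambda_i^{-1})V_i+L_i/\Lambda_i$, where $L_i>0$ and $1\le\Lambda_i\le\Lambda$. Put $\mathcal S=\{V_1\le4L_1,\ V_2\le4L_2\}$. Then every bounded $f$ satisfies*

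$$Ef^2\le4\Lambda\,\mathcal E(f)+9\Lambda\,E[f^21_{\mathcal S}].$$

*Proof.* Put $V=1+\sum_i\Lambda_iV_i/L_i$ and $W=\sum_iV_i/L_i$, so that $V-KV\ge W-2$. We have

$$2f(x)f(y)\le f(x)^2\frac{V(y)}{V(x)}+f(y)^2\frac{V(x)}{V(y)}.$$

Integrating and using reversibility gives $\mathcal E(f)\ge E[f^2(W-2)/V]$. Outside $\mathcal S$ we have $W\ge4$ and $V\le2\Lambda W$, so $(W-2)/V\ge1/(4\Lambda)$. On $\mathcal S$ the ratio is at least $-2$. The result follows. ∎

**Proposition A3.** *For $a>1$, the function $U=-\log m$ is convex and $C^1$, its derivative is bounded, and*

$$\frac{U'(x)}x\le C(1+|x|)\,U''(x)\qquad(x\ne0).$$

*Proof.* We use the standard properties of Bessel functions in [1, Sections 9.6–9.7]. For $x>0$ we have $U'(x)=\sqrt2\,r(\sqrt2x)$, where $r=\mathsf K_{\nu-1}/\mathsf K_\nu$. Since $|\nu-1|<\nu$, we have $0<r<1$, $r(0+)=0$ and $r(\infty)=1$. The recurrence relations give

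$$r'=r^2+\frac{2\nu-1}x\,r-1.\tag{A.2}$$

At a zero of $r'$, we have $r''=-(2\nu-1)r/x^2<0$. So if $r'$ were nonpositive at some point, it would be negative at all later points. This contradicts $r<1=r(\infty)$. Hence $r'>0$.

As $x\to0$, we have $x/r\to2\max(\nu-1,0)$, so (A.2) gives $xr'/r\to\min(2\nu-1,1)>0$. As $x\to\infty$,

$$r=1-\frac{a-1}x+\frac{a(a-1)}{2x^2}+O(x^{-3}),$$

so (A.2) gives $x^2r'\to a-1$. By continuity, $xr'/r\ge c/(1+x)$ on $(0,\infty)$. Since $U$ is even, the result follows. ∎
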